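# Approaching the Minimax Regret in Non-Convex Dueling Bandits via Averaged Duels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming recommender can be trained by a dueling bandit, which evaluates one perturbed model at each step. For Lipschitz, possibly non-convex losses whose $\delta$-smoothing has curvature at most $\delta$, Zhang et al. (KDD 2022) bounded the expected regret by $O(d\sqrt T/\delta+\delta T)$. This expression never falls below the order $d^{1/2}T^{3/4}$. We propose the Averaged Dueling Bandit (ADB), which removes the factor $1/\delta$ under the same assumptions. On every convex parameter space and against adaptive losses, its regret is $O\big((d\operatorname{polylog}d+d^{3/4}\sqrt s)\sqrt T+\delta T\big)$ with probability $1-e^{-s}$. Recent convex bandit methods give $d^{3/2}+d\sqrt s$ in place of the first factor. On polytopes with polynomially many vertices, our dimension factor drops to $d^{3/4}$, up to logarithms. Lower bounds show that these exponents and the constants of the linear term are optimal. In high dimension, they determine the high-probability minimax regret up to $\operatorname{polylog}d$, including an unavoidable term of order $T^{2/3}$.

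**KEYWORDS:** dueling bandit, non-convex losses, minimax regret, experimental design

## 1 INTRODUCTION

Streaming recommenders update their models after every user interaction. In the Neural Dueling Bandit (NDB) of Zhang et al. [1], the update comes from a *dueling model*, a random perturbation of the deployed parameters. The dueling model is scored on the current interaction and is never shown to the user.

The main theorem of [1] concerns $L$-Lipschitz losses on a parameter space of squared radius $C_\theta$. It assumes that averaging each loss over a ball of radius $\delta$ gives a function with $L_g$-Lipschitz gradient, where $L_g\le\delta$. With the best stepsize, it reads

$$\mathbb E[\mathrm{Reg}]\le \frac{d\sqrt{2C_\theta T}}{\delta}+2(C_\theta+L)\delta T. \tag{1}$$

The factor $1/\delta$ arises because a nearby dueling model carries little signal. Distant models carry more, but curvature then biases the gradient estimate. With the optimal designs used in linear bandits, this bias can be amplified by $\sqrt d$.

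In this paper, we form the dueling model by *averaging* $m$ draws from an optimal design. This multiplies the variance by $m$ and divides the amplified bias by $m$. We use the resulting estimate to choose among regions of the parameter space, and a Gaussian estimate to learn within each region. Under the assumptions of (1), ADB satisfies, for every $\kappa\in(0,1]$,

$$\mathbb E[\mathrm{Reg}]\le \kappa^{-1}d\operatorname{polylog}(d)\sqrt T+\big(2L+(\tfrac12+\kappa)C_\theta\big)\delta T. \tag{2}$$

We also prove a high-probability version. We then show that no learner can improve the constants $2$ and $\frac12$, or the trade-off produced by averaging.

## 2 RELATED WORK

**Bandit convex optimization** supplies the one-point estimator [2] behind dueling bandit gradient descent [3] and NDB. For smooth losses, Saha and Tewari [4] explore on ellipsoids given by a barrier. On a ball and against a fixed comparator, their technique already yields the order in (2) up to logarithms, but it loses $\sqrt d$ on general bodies. Obozov et al. [5] adapt the queries to an arbitrary body and obtain $O(\sqrt d\,T^{3/4})$ regret for convex losses, again against a fixed comparator.

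For adaptive convex losses, Bakhtiari et al. [6] obtain $d^{3/2}\sqrt T$, and He and Zhang [7] obtain $d\sqrt{(d+s)T}$ at confidence $1-e^{-s}$, both up to logarithms. Applied to the surrogate in Section 3.2, these are the strongest earlier guarantees we know for our setting. For general convex losses and long horizons, the term $d\sqrt{sT}$ is necessary [7].

**Misspecified linear bandits** also cover our losses, which are uniformly close to affine functions. An arbitrary uniform error $\epsilon$, however, costs about $\sqrt d\,\epsilon$ per step [8, 9]. Bounds for perturbed or corrupted adversarial linear losses likewise multiply the error by a power of $d$ [10, 11]. Our results show that smooth misspecification avoids this amplification, and they identify the resulting price in confidence.

## 3 PROBLEM FORMULATION

### 3.1 Online Training with One Duel

Let $\Omega\subset\mathbb R^d$ be a known compact convex set with $\|\theta\|^2\le C_\theta$ on $\Omega$, and let $\mathbb B$ be the Euclidean unit ball. Each step $t=1,\dots,T$ proceeds as follows.

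1. The learner deploys $\theta_t\in\Omega$.
2. The environment, knowing $\theta_t$ and the past, fixes $\ell_t:\Omega+\delta\mathbb B\to[0,1]$.
3. Using fresh randomness, the learner draws a dueling model $\tilde\theta_t\in\Omega+\delta\mathbb B$ and observes only $\ell_t(\tilde\theta_t)$.

One duel per step is the case analyzed in the proof of (1). The **regret** compares with the best model in hindsight:

$$\mathrm{Reg}=\sum_{t=1}^T\ell_t(\theta_t)-\min_{\theta\in\Omega}\sum_{t=1}^T\ell_t(\theta).$$

**Admissible losses** satisfy the two hypotheses of [1]. First, $\ell_t$ is $L$-Lipschitz. Second, $\hat\ell_t(\theta)=\mathbb E\,\ell_t(\theta+\delta U)$, with $U$ uniform on $\mathbb B$, has an $L_g$-Lipschitz gradient on $\Omega$. We do not need $L_g\le\delta$.

We write $R=\sqrt{C_\theta}$ and $\Gamma=L_gC_\theta$. The letters $c,C$ denote positive universal constants, and $G\sim\mathcal N(0,I_d)$.

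### 3.2 Convex Surrogate and Domain Geometry

The function $f_t=\hat\ell_t+\frac{L_g}2\|\cdot\|^2$ is convex on $\Omega$ and has a $2L_g$-Lipschitz gradient. Since $|\ell_t-\hat\ell_t|\le L\delta$,

$$\ell_t(\theta_t)-\ell_t(\theta)\le\langle\nabla f_t(\theta_t),\theta_t-\theta\rangle+2L\delta+\Gamma/2\qquad(\theta\in\Omega). \tag{3}$$

For the upper bounds we may assume that $\Omega$ has interior. Otherwise everything except the perturbation $\delta U$ takes place in its affine hull. Define

$$w(\Omega)=\inf_{\mathcal K}\ \mathbb E\|G\|_{\mathcal K}\cdot\mathbb E\max_{z\in\mathcal K}\langle G,z\rangle,$$

where $\mathcal K$ ranges over affine images of $\Omega$ with $0$ in their interior, and $\|\cdot\|_{\mathcal K}$ is the gauge of $\mathcal K$. Ellipsoids have $w(\Omega)\le d$. The $MM^*$ estimate of Bizeul and Klartag [12] states that every convex body satisfies

$$w(\Omega)\le Cd\log^{C}(2d). \tag{4}$$

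See [13] for the optimal form of this estimate.

## 4 ADB: THE PROPOSED APPROACH

### 4.1 Approach Overview

ADB has three components. An *averaged duel* compares distant models, a *Gaussian duel* compares nearby models, and *two-level training* combines the two estimates.

### 4.2 Gradient Estimation using Two Duels

**Averaged duel.** By the Kiefer–Wolfowitz theorem [14], some finitely supported distribution on $\Omega$ has mean $\mu$ and covariance $\Sigma$ with $(x-\mu)^\top\Sigma^{-1}(x-\mu)\le d$ for all $x\in\Omega$. Draw $X_1,\dots,X_m$ independently from it. In the spirit of Maurey's empirical method, set

$$X=\frac1m\sum_{i=1}^mX_i,\qquad S=\Sigma^{-1}\sum_{i=1}^m(X_i-\mu).$$

**Gaussian duel.** Following the idea in [6] of positioning the body so that a Gaussian fits inside it, choose $\mathcal K=A^{-1}(\Omega-x_0)$ with

$$\mathbb E\|G\|_{\mathcal K}=\tfrac14,\qquad \mathbb E\max_{z\in\mathcal K}\langle G,z\rangle\le8w(\Omega).$$

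Let $\omega(z)$ be the multiple of $(1-\|z\|_{\mathcal K})_+$ with $\mathbb E\,\omega(G)=1$. Set

$$X'=x_0+AG\,\mathbf 1\{G\in\mathcal K\},\qquad S'=A^{-\top}\big(\omega(G)G-\nabla\omega(G)\big).$$

Let $Z$ denote a vector distributed as $A^{-\top}G$, and put $\|v\|_Z=\|A^{-1}v\|$.

**Theorem 4.1 (Accuracy of the Duels).** *Let $F$ have a $\beta$-Lipschitz gradient on $\Omega$, and let $\theta\in\Omega$ and $v\in\Omega-\Omega$.*

*(a) We have $\mathbb E\langle S,v\rangle^2\le4dm$ and*
$$\big|\mathbb E[F(X)\langle S,v\rangle]-\langle\nabla F(\theta),v\rangle\big|\le4\beta R^2(1+\sqrt d/m).$$

*(b) We have $\big|\mathbb E[F(X')\langle S',v\rangle]-\langle\nabla F(\theta),v\rangle\big|\le4\beta R^2$.*

*(c) Let $\xi\in[-1,1]$ be any random variable, and let $\varepsilon$ be a fair sign independent of $(\xi,G)$. Then $\mathbb E\Psi(\varepsilon\xi S')\le\mathbb E\Psi(3Z)$ for every convex $\Psi:\mathbb R^d\to\mathbb R$.*

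### 4.3 Online Training

Put $\sigma=\sqrt{dm}$. We choose a finite set $\mathcal A\subset\Omega$ of anchors, with cells $a+V_a\subset\Omega$, in one of two ways.

- **General construction.** Take a maximal $\sigma$-separated set $\mathcal A$ in $\|\cdot\|_Z$, and let $V_a=\{v:a+v\in\Omega,\ \|v\|_Z\le\sigma\}$.
- **Polytope construction.** If $\Omega$ has $N$ vertices, take them as $\mathcal A$, and let $V_a=\{0\}$.

In both cases the convex hull of the cells is $\Omega$. Each cell runs the Gaussian smoothing method of Abernethy et al. [15], with potential

$$\Phi_a(y)=\mathbb E\max_{v\in V_a}\langle y+\sqrt T Z,v\rangle.$$

Exponential weights aggregate the cells, as in online chaining [16]. The difference here is that the two levels use different duels.

**Algorithm 1: Averaged Dueling Bandit (ADB)**

**INPUT:** scale $h\in(0,1]$, integer $m\ge1$, confidence parameter $s\ge1$.

Set $\eta=\sigma^{-1}\sqrt{(s+\log(5|\mathcal A|))/T}$ and $Y_0=0$, and let $p_1$ be uniform on $\mathcal A$. For $t=1,\dots,T$:

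1. Set $v_{t,a}=\nabla\Phi_a(Y_{t-1})\in V_a$ and deploy $\theta_t=\sum_ap_t(a)(a+v_{t,a})$.
2. Independently draw $(X,S)$, $(X',S')$, $U$, and a fair bit $I$.
3. Set $\bar\theta_t=(1-h)\theta_t+h(IX+(1-I)X')$ and evaluate $\tilde\theta_t=\bar\theta_t+\delta U$.
4. Set $y_t=\ell_t(\tilde\theta_t)+\frac{L_g}2\|\bar\theta_t\|^2$, $P_t=2Iy_tS$, and $Q_t=2(1-I)y_tS'$.
5. Let $e_{t,a}$ be $\langle P_t,a-\mu\rangle+\langle Q_t,v_{t,a}\rangle$ clipped to $[-1/\eta,1/\eta]$.
6. Update $Y_t=Y_{t-1}-Q_t$ and $p_{t+1}(a)\propto p_t(a)\exp(-\eta e_{t,a})$.

## 5 DISCUSSION

**Regret analysis.** The following theorem is our replacement for (1). All proofs are in Appendix A.

**Theorem 5.1 (Regret Upper Bound).** *Let $W=w(\Omega)$ for the general construction and $W=\sqrt{dm\log N}$ for the polytope construction. Against any adaptive sequence of admissible losses, ADB satisfies*

$$\mathrm{Reg}\le\Big(2L\delta+\frac\Gamma2\Big)T+40h\Big(1+\frac{\sqrt d}m\Big)\Gamma T+\frac Ch\big(W+\sqrt{dms}\big)\sqrt T$$

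*with probability at least $1-e^{-s}$. The same bound holds for $\mathbb E[\mathrm{Reg}]$.*

**Remark 1.** Choosing $m=\lceil\sqrt d\rceil$ and $h=\kappa/80$ gives

$$\mathrm{Reg}\le\big(2L\delta+(\tfrac12+\kappa)\Gamma\big)T+\frac C\kappa\big(w(\Omega)+d^{3/4}\sqrt s\big)\sqrt T. \tag{5}$$

With $s=1$, $L_g\le\delta$ and (4), this is (2). On a polytope, $d^{3/4}\sqrt{\log N}$ may replace $w(\Omega)$.

**Remark 2.** Choosing $h=1$ and $m=\max\{1,\lceil(\Gamma^2T/s)^{1/3}\rceil\}$ gives

$$\mathrm{Reg}\le C\Big[\big(w(\Omega)+\sqrt{ds}\big)\sqrt T+\sqrt d\,(\Gamma s)^{1/3}T^{2/3}+(L\delta+\Gamma)T\Big]. \tag{6}$$

**Optimality.** The lower bounds use loss sequences fixed in advance. The first shows that both constants in the linear term of (5) are sharp, even with many duels per step.

**Theorem 5.2 (Sharpness of the Linear Term).** *Let $0<\kappa\le\frac14$, $\delta\le\kappa R$, $0<L_gR\le\kappa L$ and $2L\delta+\Gamma\le1$. Suppose that*
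$$d\ge C\kappa^{-3}\log\frac{dKTL}{\kappa L_g\delta}.$$
*There is a domain on which every learner with $K$ duels per step, for some admissible loss repeated $T$ times, has*
$$\mathrm{Reg}\ge(1-\kappa)^3(2L\delta+\Gamma/2)T$$
*with probability at least $1-\kappa$.*

**Theorem 5.3 (Necessity of the Sublinear Terms).** *Let $d\ge C$, $T\ge d^2$, $LR\ge1$, $\delta\le R/\sqrt d$, $0<\Gamma\le1/d$ and $s\ge2$. On each domain below, every learner with one duel per step suffers the stated regret with probability greater than $e^{-s}$, for some admissible sequence.*

*(a) On a cube, $\mathrm{Reg}>cd\sqrt T$.*

*(b) Let $\epsilon=\frac1{24}\sqrt d\,(\Gamma s/T)^{1/3}$, and suppose that $\Gamma\le\epsilon\le\sqrt d\,\Gamma/8$. On a polytope with at most $d^2$ vertices, $\mathrm{Reg}>\epsilon T/10$.*

**Remark 3.** Take $L=R=1$ and $L_g=\delta$ in (b), and choose $\delta$ so that $\epsilon$ is a large constant multiple of $\Gamma$. Then $\epsilon T\asymp d^{3/4}\sqrt{sT}$. Hence no guarantee with linear term $O((L\delta+\Gamma)T)$ can lower the exponent $3/4$.

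Let $\mathfrak R_s$ be the infimum of all $B$ such that, on every domain, some learner guarantees $\Pr(\mathrm{Reg}>B)\le e^{-s}$.

**Corollary 5.4 (Minimax Regret).** *Assume the conditions in the first sentence of Theorem 5.3. Assume also $s\le d$, $L\delta\le\frac14$ and $d\ge C\log(dTL/(L_g\delta))$. Then*

$$\mathfrak R_s\asymp d\sqrt T+\sqrt d\,(\Gamma s)^{1/3}T^{2/3}+(L\delta+\Gamma)T,$$

*up to universal constants and a factor $\operatorname{polylog}d$ on the first term only.*

**Difference with existing bounds.** Table 1 compares the guarantees. The proof of (1) treats the comparator as independent of the learner's random directions. Theorem 5.1 allows it to depend on them, as happens when the deployed model influences the losses.

**Table 1: Regret beyond $O((L\delta+\Gamma)T)$ for $L_g=\delta$, omitting logarithms in $d$ and $T$.**

| Method | Additional regret | Guarantee |
|---|---|---|
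| NDB [1] | $dR\sqrt T/\delta$ | expectation |
| Convex methods on $f_t$ [6, 7] | $(d^{3/2}+d\sqrt s)\sqrt T$ | probability $1-e^{-s}$ |
| ADB, any convex domain | $(d+d^{3/4}\sqrt s)\sqrt T$ | probability $1-e^{-s}$ |
| ADB, $N$ vertices | $d^{3/4}\sqrt{(s+\log N)T}$ | probability $1-e^{-s}$ |

**Scope.** At the particular value $L_g=\delta\asymp d^{1/2}T^{-1/4}$ permitted in [1], Theorem 5.2 shows that the order $d^{1/2}T^{3/4}$ cannot be improved in high dimension. The gain in order comes at smaller $\delta$, where (1) deteriorates and (2) decreases to $d\operatorname{polylog}(d)\sqrt T$.

Theorem 5.3 concerns one duel per step, since several duels allow two-point estimators [17]. The general construction is not claimed to run in polynomial time. Like [1], we assume Lipschitz losses, which excludes an unsmoothed reciprocal rank.

## 6 CONCLUSION

Averaged duels remove the inverse smoothing radius from the regret bound of NDB, without amplifying the curvature bias. The resulting guarantee holds on every convex domain, against adaptive losses, and with high probability. In the regime of Corollary 5.4, only a polylogarithmic factor in $d$ separates it from the lower bound.

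## A APPENDIX: DETAILED PROOFS

### A.1 Proof of Theorem 4.1

**(a)** Put $\chi=\langle\Sigma^{-1}(X_1-\mu),v\rangle$. Then

$$\mathbb E\chi=0,\qquad \mathbb E[\chi(X_1-\mu)]=v,\qquad \mathbb E\chi^2=v^\top\Sigma^{-1}v\le4d.$$

The second-moment bound follows by independence. The point $X^\circ=X-(X_1-\mu)/m$ lies in $\Omega$ and is independent of $X_1$. Taylor's theorem gives

$$F(X)=F(X^\circ)+\tfrac1m\langle\nabla F(X^\circ),X_1-\mu\rangle+\rho,\qquad|\rho|\le2\beta R^2/m^2.$$

By symmetry among the draws,

$$\mathbb E[F(X)\langle S,v\rangle]=m\,\mathbb E[F(X)\chi]=\langle\mathbb E\nabla F(X^\circ),v\rangle+m\,\mathbb E[\rho\chi].$$

The last term has absolute value at most $4\beta R^2\sqrt d/m$. It remains to use

$$|\langle\nabla F(x)-\nabla F(\theta),v\rangle|\le4\beta R^2\qquad(x\in\Omega). \tag{7}$$

**(b)** The function $\omega(z)F(x_0+Az)$, extended by zero outside $\mathcal K$, is Lipschitz. Gaussian integration by parts gives $\mathbb E[F(X')S']=\mathbb E[\omega(G)\nabla F(X')]$. Since $\omega\ge0$ and $\mathbb E\omega(G)=1$, the claim follows from (7).

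**(c)** Composing $\Psi$ with $A^{-\top}$ reduces the claim to $A=I_d$. Every $y$ in the polar of $\mathcal K$ satisfies $\|y\|/\sqrt{2\pi}=\mathbb E\langle y,G\rangle_+\le\frac14$. Hence the gauge is $\frac{\sqrt{2\pi}}4$-Lipschitz. Also $\mathbb E(1-\|G\|_{\mathcal K})_+\ge\frac34$. Therefore $\omega\le\frac43$ and $\|\nabla\omega\|\le1$. By convexity,

$$\Psi(\varepsilon\xi S')\le\tfrac12\Psi(2\varepsilon\xi\omega(G)G)+\tfrac12\Psi(-2\varepsilon\xi\nabla\omega(G)).$$

For fixed $z$, the map $\lambda\mapsto\mathbb E_\varepsilon\Psi(\varepsilon\lambda z)$ is even and convex, so it is nondecreasing in $|\lambda|$. As $|2\xi\omega|\le3$, the first $\Psi$ has expectation at most $\mathbb E\Psi(3G)$.

For the second, condition on $2\xi\nabla\omega(G)=\lambda u$, where $\|u\|=1$ and $0\le\lambda\le2$. For an independent standard Gaussian $G'$, the conditional mean of $3G'$ given the sign of $\langle G',u\rangle$ is $\pm3\sqrt{2/\pi}\,u$. Since $3\sqrt{2/\pi}>2$, monotonicity and Jensen's inequality give the same bound. ∎

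### A.2 Proof of Theorem 5.1

We use two standard Gaussian facts [18].

- **Concentration.** If $\psi$ is $\lambda$-Lipschitz, then $\log\mathbb Ee^{\eta\psi(G)}\le\eta\mathbb E\psi(G)+\eta^2\lambda^2/2$.
- **Sudakov's inequality.** A set $\mathcal A$ that is $\sigma$-separated in $\|\cdot\|_Z$ satisfies $\sigma\sqrt{\log|\mathcal A|}\le C\,\mathbb E\max_{a\in\mathcal A}\langle Z,a\rangle$.

Since $\mathbb E\max_{x\in\Omega}\langle Z,x\rangle\le8w(\Omega)$, both constructions satisfy

$$\sigma\sqrt{\log|\mathcal A|}\le CW,\qquad W_a:=\mathbb E\max_{v\in V_a}\langle Z,v\rangle\le8W.$$

Put $\mathcal E=(W+\sigma\sqrt s)\sqrt T$. The choice of $\eta$ gives

$$\eta\sigma^2T=\frac{s+\log(5|\mathcal A|)}\eta\le C\mathcal E. \tag{8}$$

Let $\mathbb E_t$ condition on everything before the draws of step $t$, including $\ell_t$. Call a random variable $\Xi$ *light* if $\mathbb Ee^{\eta\Xi}\le1$. If $\mathbb E_te^{\eta\xi_t}\le e^{\eta\alpha_t}$, where $\alpha_t$ is determined before those draws and $\xi_t$ just after them, then $\sum_t(\xi_t-\alpha_t)$ is light.

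**Step 1: properties of the estimates.** If $\Gamma>2$, the theorem is trivial. We may therefore assume $y_t\in[0,2]$. Apply Theorem 4.1 to $F(x)=f_t((1-h)\theta_t+hx)$, for which $\beta=2L_gh^2$. Write

$$g_t=h\nabla f_t(\theta_t),\qquad b=8h^2\Gamma(1+\sqrt d/m).$$

Averaging first over $U$ and $I$, we obtain, for all $v\in\Omega-\Omega$ and all convex $\Psi$,

$$|\langle\mathbb E_tP_t-g_t,v\rangle|\le b,\qquad|\langle\mathbb E_tQ_t-g_t,v\rangle|\le b, \tag{9}$$

$$\mathbb E_t\langle P_t,v\rangle^2\le32\sigma^2,\qquad\mathbb E_t\Psi(\varepsilon Q_t)\le\mathbb E\Psi(12Z). \tag{10}$$

Let $\Delta_t=Q_t-\mathbb E_tQ_t$, and let $Q_t'$ be a conditionally independent copy of $Q_t$. Jensen's inequality and convexity give

$$\mathbb E_t\Psi(\Delta_t)\le\mathbb E_t\Psi(Q_t-Q_t')\le\mathbb E_t\Psi(2\varepsilon Q_t)\le\mathbb E\Psi(24Z). \tag{11}$$

**Step 2: regret within a cell.** Fix $a$, let $H(y)=\max_{v\in V_a}\langle y,v\rangle$, and define the nonnegative convex function

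$$D_t(z)=\Phi_a(Y_{t-1}+z)-\Phi_a(Y_{t-1})-\langle v_{t,a},z\rangle.$$

Jensen's inequality and telescoping give

$$H(Y_T)\le\Phi_a(Y_T)=\sqrt T\,W_a-\sum_t\langle Q_t,v_{t,a}\rangle+\sum_tD_t(-Q_t).$$

Together with (9), this shows that every $v\in V_a$ satisfies

$$\sum_t\langle g_t,v_{t,a}-v\rangle\le bT+\sqrt T\,W_a+\sum_tD_t(-Q_t)-\sum_t\langle\Delta_t,v_{t,a}\rangle+H\Big(\sum_t\Delta_t\Big). \tag{12}$$

We bound the last three terms in turn.

*(i)* By subadditivity of $H$,

$$\mathbb E_ZD_t(12Z)\le(\sqrt{T+144}-\sqrt T)W_a\le72W_a/\sqrt T.$$

As a function of $G$, the variable $D_t(12Z)$ is $24\sigma$-Lipschitz. Hence $\mathbb E_Ze^{\eta D_t(12Z)}\le e^\alpha$, with $\alpha=72\eta W_a/\sqrt T+288\eta^2\sigma^2$. The function $\Psi=e^{\eta D_t}-1$ is convex and nonnegative, so $\mathbb E_t\Psi(-Q_t)\le2\mathbb E_t\Psi(\varepsilon Q_t)$. By (10),

$$\mathbb E_te^{\eta D_t(-Q_t)}\le1+2(e^\alpha-1)\le e^{2\alpha}.$$

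*(ii)* By (11), $\mathbb E_te^{-\eta\langle\Delta_t,v_{t,a}\rangle}\le e^{288\eta^2\sigma^2}$.

*(iii)* Use (11) to replace $\Delta_T,\dots,\Delta_1$ successively by independent copies of $24Z$. This gives

$$\mathbb Ee^{\eta H(\sum_t\Delta_t)}\le\mathbb Ee^{24\eta\sqrt TH(Z)}\le\exp\big(24\eta\sqrt T\,W_a+288\eta^2\sigma^2T\big).$$

By (8), the right side of (12) is thus at most $bT+C\mathcal E$ plus three light variables, none depending on $v$.

**Step 3: regret across cells.** Put $\lambda_{t,a}=\langle g_t,a+v_{t,a}-\mu\rangle$ and $\bar\lambda_t=\sum_ap_t(a)\lambda_{t,a}=\langle g_t,\theta_t-\mu\rangle$.

By (9), the unclipped score has conditional mean within $2b$ of $\lambda_{t,a}$. At most one of $P_t,Q_t$ is nonzero, so (10) bounds its second moment by $(32+144)\sigma^2$. Clipping changes a number $x$ by at most $\eta x^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb E_t\exp(\pm\eta e_{t,a})\le1\pm\eta\lambda_{t,a}+2\eta b+352\eta^2\sigma^2.$$

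Let $M_t=\sum_ap_t(a)\exp(-\eta e_{t,a})$. The last display, its average under $p_t$, and $1+x\le e^x$ give light variables $\Xi_a,\Xi_0$ with

$$\sum_te_{t,a}\le\sum_t\lambda_{t,a}+2bT+C\mathcal E+\Xi_a,$$

$$\frac1\eta\sum_t\log M_t\le-\sum_t\bar\lambda_t+2bT+C\mathcal E+\Xi_0.$$

Telescoping the weights gives $\sum_t\log M_t\ge-\eta\sum_te_{t,a}-\log|\mathcal A|$. Consequently,

$$\sum_t\langle g_t,\theta_t-a-v_{t,a}\rangle\le4bT+C\mathcal E+\Xi_a+\Xi_0. \tag{13}$$

**Step 4: conclusion.** Let $\Xi^*$ be the maximum of the at most $5|\mathcal A|$ light variables above. Adding (12) and (13) gives

$$\sum_t\langle g_t,\theta_t-\theta\rangle\le5bT+C\mathcal E+5\Xi^*$$

for all $\theta$ in all cells. The left side is affine in $\theta$, so this holds on all of $\Omega$.

We have $\mathbb Ee^{\eta\Xi^*}\le5|\mathcal A|$. By (8), Markov's inequality gives $\Xi^*\le C\mathcal E$ with probability at least $1-e^{-s}$, and Jensen's inequality gives $\mathbb E\Xi^*\le C\mathcal E$. Divide by $h$ and apply (3). ∎

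### A.3 Proof of Theorem 5.2

We hide the minimizer in a random cap, a classical device [19]. We also confine the non-smooth part of the loss to a tube that the smoothing almost never meets.

Let $n=\lfloor\kappa d/2\rfloor$, write $x=(z,y)\in\mathbb R^n\times\mathbb R^{d-n}$, and take $\Omega=\{(z,0):\|z\|\le R\}$. Put $r=(1-\kappa)\delta$ and $\rho(y)=(r-\|y\|)_+$. For a unit vector $v\in\mathbb R^n$, let $\phi(x)$ be $R-r-\langle v,z\rangle$ clipped to $[-\rho(y),\rho(y)]$. Define

$$\ell^v(x)=\frac12+(1-\kappa)\Big[L\phi(x)-\frac{L_g}2(\langle v,z\rangle-\kappa R)_+^2\Big].$$

**Admissibility.** The function $\phi$ is the median of three $1$-Lipschitz functions, so it is $1$-Lipschitz. On $\Omega+\delta\mathbb B$ we have $\langle v,z\rangle-\kappa R\le R$. Hence $\ell^v$ takes values in $[0,1]$ there, with Lipschitz constant at most $(1-\kappa)L+L_gR\le L$.

For $q=(q_z,q_y)$ uniform on the unit sphere, $\nabla\hat\phi(x)=\frac d\delta\mathbb E[\phi(x+\delta q)q]$ by [2]. If $x\in\Omega$, the integrand vanishes unless $\|q_y\|<1-\kappa$, which forces $\|q_z\|^2>\kappa$. Since $\mathbb E\|q_z\|^2\le\kappa/2$, spherical concentration bounds the probability of this event by $e^{-c\kappa d}$.

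The Lipschitz constant of $L\nabla\hat\phi$ on $\Omega$ is therefore at most $(Ld/\delta)e^{-c\kappa d}\le\kappa L_g$. The quadratic part contributes at most $(1-\kappa)L_g$, so $\ell^v$ is admissible.

**Regret.** Wherever $\langle v,z\rangle\le\kappa R$, the loss equals $\ell^0(x)=\frac12+(1-\kappa)L\rho(y)$, which does not depend on $v$. Run the learner on $\ell^0$, and draw $v$ uniformly and independently.

Each of the $(K+1)T$ deployed or evaluated points has $\|z\|\le2R$. It therefore violates $\langle v,z\rangle\le\kappa R$ with probability at most $e^{-n\kappa^2/8}$. With probability at least $1-\kappa$ there is no violation, and the run on $\ell^v$ is identical. Each step then has

$$\ell^v(\theta_t)-\ell^v(Rv,0)=(1-\kappa)\big[2Lr+(1-\kappa)^2\Gamma/2\big]\ge(1-\kappa)^3(2L\delta+\Gamma/2).$$

Averaging over $v$ gives a fixed loss with the stated property. ∎

### A.4 Proof of Theorem 5.3

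Rescale so that $R=1$. Then $L\ge1$, $L_g=\Gamma$ and $\delta\le d^{-1/2}$. We construct random loss sequences independent of the learner. Fixed sequences then exist by averaging.

**(a)** This is the usual hypercube argument [20], with bounded noise. Take $\Omega=[-d^{-1/2},d^{-1/2}]^d$ and $\gamma=cd/\sqrt T\le\frac18$. Let

$$\ell_t(x)=\tfrac12+\zeta_t-\gamma\langle u,x\rangle/\sqrt d.$$

Here $u$ is uniform on $\{\pm1\}^d$, and the $\zeta_t$ are independent with density $4\cos^2(2\pi\zeta)$ on $[-\frac14,\frac14]$. These affine losses are admissible.

The derivative of the square root of this density has squared $L^2$ norm $4\pi^2$. A shift by $x$ therefore has Hellinger affinity at least $1-2\pi^2x^2$. Flipping $u_i$ shifts any observation by at most $4\gamma/d$. Hence the two transcript laws have affinity at least $1-32\pi^2c^2$, and total variation distance at most $\frac12$ for small $c$.

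It follows that $\mathbb E[u_i\sqrt d\,\theta_{t,i}]\le\frac12$ for all $i,t$, and so $\mathbb E[\mathrm{Reg}]\ge\gamma T/2$. Since $\mathrm{Reg}\le2\gamma T$, we conclude that $\Pr(\mathrm{Reg}>\gamma T/4)\ge\frac17>e^{-2}$.

**(b)** As in [8], we use nearly orthogonal vectors. The new step is to cancel their correlations smoothly on their whole convex hull.

**Step 1: the domain.** Choose an odd prime $n\in[d/4,d/2]$ and put $\nu=n^{-1/2}$. In $\mathbb C^n\subset\mathbb R^d$, consider the $n^2$ unit vectors

$$n^{-1/2}\big(e^{2\pi\mathrm i(ak^2+bk)/n}\big)_{k\in\mathbb Z_n},\qquad a,b\in\mathbb Z_n,$$

and list them as $z_1,\dots,z_{n^2}$. Each fixed $a$ gives a complex orthonormal basis. Inner products between different bases are normalized Gauss sums of modulus $\nu$. For the real inner product, it follows that

$$|\langle z_i,z_j\rangle|\le\nu\quad(i\ne j),\qquad\sum_i\langle z_i,r\rangle^2\le n\|r\|^2. \tag{14}$$

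Let $\Omega$ be their convex hull. Every $x\in\Omega+\delta\mathbb B$ has the form $\sum_jp_jz_j+u$, with $p$ a probability vector and $\|u\|\le\nu$. The numbers $x_j:=\langle z_j,x\rangle$ satisfy $|x_j-p_j|\le2\nu$.

**Step 2: smooth cancellation.** Put $\lambda=4\epsilon\nu/\Gamma\in[4\nu,1]$. Define $\tau$ by $\tau(0)=0$ and $\tau'(y)=\min\{1,(y-\lambda)_+/\lambda\}$. Then $(y-\frac32\lambda)_+\le\tau(y)\le(y-\lambda)_+$. Consequently,

$$0\le\tau(x_j)\le p_j,\qquad 0\le k_j:=p_j-\tau(x_j)\le2\lambda.$$

Set

$$\psi_i(x)=x_i-\sum_{j\ne i}\langle z_i,z_j\rangle\tau(x_j).$$

We claim that on $\Omega+\delta\mathbb B$,

$$|\psi_i-p_i|\le3\nu,\qquad\|\nabla\psi_i\|\le\tfrac32,\qquad\mathrm{Lip}(\nabla\psi_i)\le\frac{3\nu}{2\lambda},\qquad\sum_i\psi_i^2\le12n\lambda. \tag{15}$$

The first bound follows from $\sum_j\tau(x_j)\le1$.

For the next two, let $J=\{j:x_j\ge\lambda\}$. Each $j\in J$ has $p_j\ge\lambda/2$, so $\nu|J|\le\frac12$. This gives $\|\nabla\psi_i\|\le1+\nu|J|\le\frac32$. By Gershgorin's theorem, it also gives $\|\sum_{j\in J}z_jz_j^\top\|\le\frac32$. The map $\nabla\psi_i$ is continuous and piecewise affine, with derivative $\sum_{j\in J}\gamma_jz_jz_j^\top$ for some $|\gamma_j|\le\nu/\lambda$. Integrating along segments proves the third bound.

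For the last bound, write $\psi_i(x)=\langle z_i,r\rangle+\tau(x_i)$, where $r=u+\sum_jk_jz_j$. By (14) and $\sum_jk_j\le1$,

$$\|r\|^2\le2\nu^2+2(2\lambda+\nu)\le5\lambda.$$

Hence $\sum_i\psi_i^2\le10n\lambda+2\le12n\lambda$.

**Step 3: the environments.** Let $F_1=\epsilon\psi_1$, and let $F_i=\epsilon\psi_1+2\epsilon\psi_i$ for $i\ge2$. Environment $i$ uses

$$\ell_t(x)=\mathsf N(\zeta_t-F_i(x)),$$

where $\mathsf N$ is the standard normal distribution function and the $\zeta_t$ are independent standard normals.

Our assumptions give $\epsilon\le\nu/8$ and $\epsilon^2\le\Gamma/64$. We have $|\mathsf N'|\le0.4$ and $|\mathsf N''|\le0.25$. By (15), $\ell_t$ is therefore $1$-Lipschitz on $\Omega+\delta\mathbb B$, and its gradient has Lipschitz constant at most

$$2\epsilon\nu/\lambda+6\epsilon^2\le\Gamma.$$

Smoothing preserves this bound on $\Omega$, so the losses are admissible.

Observing the loss is equivalent to observing $o_t=\zeta_t-F_i(\tilde\theta_t)$. Let $\mathbb P_i$ be the law of the transcript $(\theta_t,\tilde\theta_t,o_t)_{t\le T}$. The chain rule gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_i)=2\epsilon^2\,\mathbb E_{\mathbb P_1}\sum_t\psi_i(\tilde\theta_t)^2$. By (15), some $i\ge2$ satisfies

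$$\mathrm{KL}(\mathbb P_1\|\mathbb P_i)\le\frac{24\epsilon^2Tn\lambda}{n^2-1}\le\frac{192\epsilon^3\nu^3T}\Gamma\le\frac s8. \tag{16}$$

Fix this $i$.

**Step 4: the two environments conflict.** For $j\in\{1,i\}$, let $\mathcal R_j$ be the regret against $z_j$ in environment $j$. It is a function of the transcript, because $\zeta_t=o_t+F_j(\tilde\theta_t)$. Since $|F_j|\le C\epsilon$, Taylor's theorem gives

$$\mathcal R_j\ge\sum_t\mathsf N'(o_t)\big(F_j(z_j)-F_j(\theta_t)\big)-C\epsilon^2T.$$

If $\theta_t$ has weights $p$, then (15) gives

$$\sum_{j\in\{1,i\}}\big(F_j(z_j)-F_j(\theta_t)\big)\ge\epsilon(3-2p_1-2p_i-24\nu)\ge\epsilon(1-24\nu).$$

Under $\mathbb P_1$ we have $|o_t-\zeta_t|\le C\epsilon$ and $\mathbb E\,\mathsf N'(\zeta_t)=1/(2\sqrt\pi)>0.28$. By Chebyshev's inequality, $\sum_t\mathsf N'(\zeta_t)\ge T/4$ with probability at least $\frac34$. On that event, since $d$ is large,

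$$\mathcal R_1+\mathcal R_i\ge(\tfrac14-C\nu)\epsilon T>\epsilon T/5.$$

If $\mathbb P_1(\mathcal R_1>\epsilon T/10)>e^{-s}$, we are done. Otherwise the event $\mathcal B=\{\mathcal R_i>\epsilon T/10\}$ has $\mathbb P_1(\mathcal B)\ge\frac12$. Data processing gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_i)\ge\tfrac12\log\frac1{\mathbb P_i(\mathcal B)}-\log2.$$

By (16) and $s\ge2$, we obtain $\mathbb P_i(\mathcal B)\ge\frac14e^{-s/4}>e^{-s}$. ∎

### A.5 Proof of Corollary 5.4

The upper bound follows from (4), (6) and $s\le d$. Theorem 5.2 applies with $\kappa=\frac14$ and $K=1$, because $L_gR=\Gamma/R\le L/d$. Together with Theorem 5.3(a), it gives

$$\mathfrak R_s\ge c\big(d\sqrt T+(L\delta+\Gamma)T\big).$$

The remaining term equals $24\epsilon T$, with $\epsilon$ as in Theorem 5.3(b). If $\epsilon<\Gamma$, it is at most $24\Gamma T$. If $\epsilon>\sqrt d\,\Gamma/8$, then $\Gamma\le\sqrt{s/T}$, so it is at most $\sqrt{dsT}\le d\sqrt T$. In every other case, Theorem 5.3(b) gives $\mathfrak R_s\ge\epsilon T/10$. ∎
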